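# Sharp Limits on Analytical Solutions for SDP-Based Lipschitz Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many 1-Lipschitz layers come from a diagonal solution $T$ of the semidefinite condition $W^\top W\preceq T$. For speed, $T$ is usually given by a formula, such as the Gershgorin scaling of SDP-based Lipschitz Layers (SLL). We determine how much such formulas must lose against the exact solution. Our model allows matrix products, entrywise operations that respect the sign symmetry of the problem, arbitrary learned parameters, and unlimited computation on magnitudes. With $n=4^j$ neurons and one round of matrix products, the best worst-case loss is exactly $(1+\sqrt n)/2$, and SLL attains it. With any fixed number $k$ of rounds, the best loss is $\Theta(n^{1/2^k})$, so Gram iteration has the optimal exponent. A constant loss takes $(1+o(1))\log_2\log_2 n$ rounds. The same barrier holds for non-diagonal normalizations and for general residual layers. The proofs use signed incidence matrices of points and lines over a finite field.

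## 1 Introduction

A 1-Lipschitz classifier turns its output margin into a robustness certificate. Such a network is usually built by normalizing every layer at every training step. The normalization must be valid for all weights and cheap to evaluate, and it should shrink the weights as little as possible.

Araujo et al. (2023) showed that several normalizations solve one semidefinite program (SDP), and they derived SLL from a new analytical solution. They proposed three ways to go further: practical scalings closer to the SDP optimum, richer structures for the scaling matrix, and analytical solutions of a more general matrix inequality. All three depend on one question:

<p align="center"><b><i>How close to the SDP optimum can an analytical solution come?</i></b></p>

We answer it for a class of formulas that contains SLL, Almost-Orthogonal Layers (AOL), Gram iteration and spectral rescaling. Each formula has an *order* $t$, and $k$ successive rounds of matrix products give $t\le 2^k$. We prove the following.

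- SLL is exactly optimal in the worst case among formulas of order two. For $n=4^j$, even the constant in its loss $(1+\sqrt n)/2$ cannot be improved (Theorem 1).
- At every order $t$, the optimal loss lies between $n^{1/t}/(2t)$ and $n^{1/t}$ (Theorem 2).
- The exponent does not improve if the diagonal scaling is replaced by any formula that always returns a contraction (Theorem 3).
- On the same weights, every analytical 1-Lipschitz layer $Hx+G\sigma(W^\top x+b)$ of fixed order is asymptotically affine, although the SDP has solutions that are not (Theorem 4).

The closest earlier argument is due to Anari et al. (2018), who compare two signings of a graph with no short cycles. We allow short cycles and only require the two signings to agree on them. This gives the sharp exponent without Erdős's girth conjecture.

## 2 Related Work

Spectral normalization (Miyato et al., 2018) and Convex Potential Layers (CPL; Meunier et al., 2022) use $T=\|W\|_2^2I$. Finitely many power iterations only bound this norm from below. AOL (Prach & Lampert, 2022) and SLL replace it by row sums of $|W^\top W|$, which are always valid. Gram iteration (Delattre et al., 2023) and spectral rescaling (Delattre et al., 2024) tighten the bound by repeated squaring. Related formulas appear in network-level Lipschitz bounds (Syed & Hu, 2025) and in floating-point certification (Murray, 2026). These works give upper bounds, whereas we limit every formula of comparable order.

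Other parameterizations use a matrix inverse (Trockman & Kolter, 2021; Wang & Manchester, 2023) and lie outside our model. Recent universality theorems (Goujon, 2026; Murari et al., 2026) concern networks of unrestricted size, while we study one layer of a given size.

On the side of lower bounds, Varga (1965) proved that scaled Gershgorin regions are sharp when only the diagonal and the off-diagonal magnitudes of a matrix are known. Our formulas know more, including that $W^\top W$ is positive semidefinite. Anari et al. (2018) estimate the largest of $n$ numbers from their first $t$ power sums. For $t\le\log n$ they obtain a factor $n^{1/t}$ and a lower bound $n^{\Omega(1/t)}$. Reaching the exponent $1/t$ through high-girth graphs requires the girth conjecture. Their model also excludes the entrywise operations and learned parameters on which SLL relies.

Several of our ingredients are known. The support of our hard matrix is the graph of Wenger (1991), in the geometric form described by Conlon (2021). Cioabă et al. (2014) computed its spectrum by counting roots of polynomials. The matrix in Theorem 1 is a phased incidence matrix of the kind studied by Fickus et al. (2019). The matching upper estimate is familiar from projection constants (König et al., 1983). We also use switching of signed graphs (Zaslavsky, 1982), the polynomial method (Nisan & Szegedy, 1994), and vertex doubling in the spirit of Cai et al. (1992).

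## 3 Background

**Notation.** We write $|A|$ for the entrywise absolute value, $\|A\|_2$ for the spectral norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\mathbf 1$ for an all-ones vector. A weight matrix $W\in\mathbb R^{m\times n}$ has no zero column. Its rows and columns are indexed by disjoint sets $R$ and $C$. The activation $\sigma$ is ReLU.

**Lipschitz layers.** Call $T$ *feasible* for $W$ if it is positive diagonal and $W^\top W\preceq T$. Theorem 1 of Araujo et al. (2023) states that the maps
$$x\mapsto WT^{-1/2}x+b\qquad\text{and}\qquad x\mapsto x-2WT^{-1}\sigma(W^\top x+b)$$
are then 1-Lipschitz. SLL learns a positive vector $q$ and uses the feasible matrix
$$T_{\rm SLL}(W,q)=\operatorname{diag}\Big(\sum_j|W^\top W|_{ij}\,q_j/q_i\Big).$$

**Analytical rules.** Feasibility is unchanged when rows or columns of $W$ change sign. The following model allows very general operations that respect this symmetry.

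**Definition 1.** A *rule* receives $W$ and a parameter $\theta$ from an arbitrary set. It keeps a *record*, which initially holds $\theta$ and the dimensions. It also keeps a list of *working matrices*, each side of which is indexed by $R$ or $C$. The list starts with the two identity matrices, of order $0$, and $W$, of order $1$. The rule takes finitely many steps of four kinds.

1. Transpose a working matrix. The order is unchanged.
2. Multiply two working matrices with the same inner index set. The orders add.
3. From working matrices $M^1,\dots,M^r$ with the same index sets, form $M_{uv}=\phi_{uv}(M^1_{uv},\dots,M^r_{uv})$, where $\phi_{uv}(-z)=-\phi_{uv}(z)$. The order is the largest order of the operands.
4. For such matrices, append $\psi(M^1_{uv},\dots,M^r_{uv})$ to the record, where $\psi(-z)=\psi(z)$.

All choices, including the functions, the stopping time and the output, may depend arbitrarily on the record. The rule has *order $t$* if no working matrix ever has order above $t$. A *scaling rule* outputs a matrix $T(W,\theta)$, determined by the record, that is feasible for every $W$ and every $\theta$.

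A rule can record all magnitudes $|M_{uv}|$ and all diagonal entries $M_{uu}=M_{uu}I_{uu}$, and then solve any optimization problem on these data. Step 3 includes sums, learned masks, diagonal rescalings and soft thresholding. In particular:

- AOL and SLL have order $2$, however $q$ is chosen.
- Gram iteration and spectral rescaling with $k$ squarings have order $2^k$.
- Any rule with $k$ successive rounds of products has order $2^k$, even if each round contains arbitrarily many products.

Some restriction on signs is needed, because a rule that could record all entries of $W$ could simply solve the SDP. Appendix B.2 treats a second model, which allows sign-sensitive functions and unlimited matrix–vector products.

**Loss.** We measure a scaling by the energy that it retains,
$$\mathcal E(W,T)=\|WT^{-1/2}\|_F^2=n-\operatorname{tr}\big(I-T^{-1/2}W^\top WT^{-1/2}\big).$$
Maximizing $\mathcal E$ over feasible $T$ is the trace criterion of Araujo et al. (2023, Section 4.2). The *loss* of a scaling rule is
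$$\sup_W\ \frac{\sup\{\mathcal E(W,T_0):T_0\text{ feasible}\}}{\sup_\theta\ \mathcal E(W,T(W,\theta))},$$
where $W$ ranges over matrices with at most $n$ columns. The parameter is thus tuned optimally for each $W$. Let $\kappa_t(n)$ be the infimum of the loss over scaling rules of order $t$. Throughout, $t\ge2$ is an integer.

## 4 The Price of an Analytical Scaling

We first settle order two and then turn to higher orders. All proofs are in Appendix A.

### 4.1 Exact Optimality of SLL

**Theorem 1.**

1. *For every $W$ with $n$ columns and every feasible $T_0$, some $q$ satisfies $T_{\rm SLL}(W,q)\preceq\frac{1+\sqrt n}{2}\,T_0$.*
2. *Suppose that any two columns of $W$ are both nonzero in at most one row. Then for every scaling rule of order two and every $\theta$, some $q$ satisfies $T_{\rm SLL}(W,q)\preceq T(W,\theta)$.*
3. *For $n=4^j$ with $j\ge1$, there is $W\in\{0,\pm1\}^{(n+\sqrt n)\times n}$ such that every scaling rule of order two satisfies*
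$$\mathcal E(W,T(W,\theta))\le\sqrt n\quad\text{for all }\theta,\qquad\text{while}\qquad\mathcal E(W,\|W\|_2^2I)=\frac{n+\sqrt n}{2}.$$

*Consequently $\kappa_2(n)=(1+\sqrt n)/2$ for these $n$, and SLL attains this value.*

The case $n=4$ shows the mechanism. Take the oriented and the unoriented edge–vertex incidence matrices of the complete graph on four vertices. Their squared norms are $4$ and $6$. They are distinguished by the product of six entries around a triangle, but a rule of order two only detects closed walks through at most four entries. It must return the same $T$ for both matrices, so it loses a factor $3/2$ on the first.

### 4.2 The Optimal Exponent at Every Order

Let $s\ge2$ be a power of two and let $\mathbb F$ be the field with $s$ elements. Fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$, and put $n=s^t$. For $a\in\mathbb F$, define the direction
$$d_a=(1,a,\dots,a^{t-1})\in\mathbb F^t.$$
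Columns are points $p\in\mathbb F^t$. Rows are pairs $(a,\ell)$, where $\ell$ is an affine line with direction $d_a$. For functions $f,g:\mathbb F\to\mathbb F$, set
$$W^{f,g}_{(a,\ell),\,p}=\begin{cases}\chi\big(f(a)p_1+g(a)\big)&\text{if }p\in\ell,\\0&\text{otherwise.}\end{cases}\tag{1}$$
This is an $n\times n$ matrix with $s$ nonzero entries in every row and column. Write $W_0$ for the case $f=g=0$, and $W_\star$ for the case $f(a)=a^t$, $g=0$.

**Theorem 2.** *We have $\mathcal E(W_\star,\|W_\star\|_2^2I)\ge n/t$. In contrast, for every scaling rule of order $t$, every $\theta$ and every positive diagonal $D$,*
$$\mathcal E\big(W_\star D,\ T(W_\star D,\theta)\big)\le n^{1-1/t}.$$
*Moreover, for every positive integer $n$,*
$$\frac{n^{1/t}}{2t}\le\kappa_t(n)\le n^{1/t}.$$

For $t=2^k$, the upper bound comes from $k$ steps of Gram iteration after a learned column scaling. No rule with $k$ rounds of products has a better exponent.

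A constant loss $K$ requires $t\log(2Kt)\ge\log n$, and hence at least $(1-o(1))\log_2\log_2n$ rounds. Conversely, $\lceil\log_2\log_2 n\rceil$ products give loss at most $2$.

**Remark 1.** Retraining the raw weights does not recover the missing layer. If $U\,T(U,\theta)^{-1/2}=cW_\star$ with $c>0$, then $U$ has the form $W_\star D$, and Theorem 2 forces $c\le1/s$. Yet $cW_\star$ is a contraction for $c=1/\sqrt{st}$.

## 5 Beyond Diagonal Scalings: The Same Barrier for General Layers

We now let the rule output the normalized matrix directly. This covers $WM$ for a dense or block-diagonal working matrix $M$. It also covers polynomial orthogonalization schemes, such as Newton–Schulz iteration after a valid initial scaling.

**Theorem 3.** *Suppose that a rule of order $t$ outputs a working matrix $P$, indexed by $R\times C$, with $\|P\|_2\le1$ for every input and parameter. On the input $\overline W=W_\star/\|W_\star\|_2$, and for every $\theta$,*
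$$\frac{|\langle P,\overline W\rangle|}{\|\overline W\|_F^2}\le t^{5/2}\,n^{-1/(2t)}.$$

The input is already a contraction, and returning it would give the ratio $1$. A rule of fixed order keeps only a vanishing component along it. The exponent is sharp, since $P=W/(\operatorname{tr}(W^\top W)^t)^{1/(2t)}$ gives a ratio of at least $n^{-1/(2t)}$ whenever $\|W\|_2=1$.

**General residual layers.** Theorem 4 of Araujo et al. (2023) gives a matrix inequality under which
$$h(x)=Hx+G\sigma(W^\top x+b)\tag{2}$$
is 1-Lipschitz for every $b$. The next result uses only this conclusion, so it also applies to any other bias-independent certificate. Call $x$ *regular* if no entry of $W^\top x+b$ vanishes, and let $J(x)$ be the Jacobian of $h$ there.

**Theorem 4.** *Suppose that a rule of order $t$ outputs a working matrix $G$ with columns indexed by $C$. Suppose that for every $W$ and $\theta$, some $H$ makes (2) 1-Lipschitz for every $b$. Then for $W=W_\star$, every $\theta$ and $b$, and all regular $x,y$,*
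$$\tfrac1n\|J(x)-J(y)\|_F^2\le4t\,n^{-1/t}.$$
*In contrast, the CPL layer $x\mapsto x-2W_\star\sigma(W_\star^\top x)/\|W_\star\|_2^2$ satisfies $\frac1n\|J(x)-J(-x)\|_F^2\ge2/t^2$ at every regular $x$.*

For fixed $t$, the Jacobian of every such analytical layer therefore becomes constant in normalized Frobenius norm as $n$ grows. This holds even when $H$ is chosen with unlimited computation.

## 6 Numerical Illustration

The largest networks of Araujo et al. (2023) have dense layers with $4096$ features. The table evaluates our bounds at this width, using the ratio $s/t$ from Theorem 2 for $t=3,4$. These are proved worst-case values, and no network was trained.

| Order $t$ | Lower bound on $\kappa_t(4096)$ | Upper bound |
|---|---|---|
| 2 | 32.5 | 32.5 |
| 3 | 16/3 | 16 |
| 4 | 2 | 8 |

## 7 Conclusion

Within Definition 1, the Gershgorin scaling of SLL has the best worst-case guarantee at its order. Improving the exponent requires further rounds of products, each of which can at best halve it. Learned parameters, non-diagonal scalings and general residual forms do not change this.

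Our results concern two explicit models of formulas, and they are not running-time lower bounds for arbitrary algorithms. For $t\ge3$, a factor of order $t$ separates the bounds on $\kappa_t$. Appendix B.1 proves a polynomial loss on random sparse weights as well. Dense random weights and the effect on trained accuracy remain open.

## A Proofs

### A.1 Matrices That a Rule Cannot Distinguish

The *support graph* of $W$ is the bipartite graph on $R\cup C$ with an edge for each nonzero entry. If $|W'|=|W|$, give each edge the sign $W'_{uv}/W_{uv}$. The sign of a walk is the product of its edge signs, counted with multiplicity. We call $W$ and $W'$ *$t$-twins* if every closed walk of length at most $2t$ has sign $+1$.

For $t$-twins and $\operatorname{dist}(u,v)\le t$, let $\varepsilon(u,v)$ be the sign of any walk of length at most $t$ from $u$ to $v$. This is well defined, because two such walks form a closed walk of length at most $2t$. For all other pairs put $\varepsilon(u,v)=1$. The function $\varepsilon$ is symmetric, $\varepsilon(u,u)=1$, and concatenating shortest walks gives
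$$\varepsilon(u,w)\,\varepsilon(w,v)=\varepsilon(u,v)\qquad\text{if }\operatorname{dist}(u,w)+\operatorname{dist}(w,v)\le t.\tag{3}$$

**Lemma 1.** *Run a rule of order $t$ on $t$-twins $W,W'$ with the same parameter. The two runs make the same choices and have the same record. Corresponding working matrices $M,M'$ of order $d$ satisfy*
$$M'_{uv}=\varepsilon(u,v)M_{uv}\ \text{ for all }u,v,\qquad M_{uv}=0\ \text{ if }\operatorname{dist}(u,v)>d.\tag{4}$$

*Proof.* We use induction on the steps. The initial matrices satisfy (4). Since the records agree so far, both runs choose the same next step.

Transposition preserves (4). In an entrywise step, the two argument vectors at $(u,v)$ differ by the common factor $\varepsilon(u,v)$. An odd function preserves this factor and vanishes at zero, so step 3 preserves (4). An even function takes the same value on both vectors, so step 4 keeps the records equal.

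Finally, let $M,N$ have orders $d,e$ with $d+e\le t$. A nonzero term $M_{uw}N_{wv}$ requires $\operatorname{dist}(u,w)\le d$ and $\operatorname{dist}(w,v)\le e$. Then $\operatorname{dist}(u,v)\le d+e$, and (3) gives
$$M'_{uw}N'_{wv}=\varepsilon(u,v)M_{uw}N_{wv}.$$
Zero terms are zero in both runs. Summing over $w$ proves (4) for $MN$. ∎

**Lemma 2.** *Let $W\in\{0,\pm1\}^{m\times n}$ have $d$ nonzero entries in each column, and suppose that $W$ and $|W|$ are $t$-twins. For every scaling rule of order $t$, every $\theta$ and every positive diagonal $D$, we have $\mathcal E(WD,T(WD,\theta))\le m/d$.*

*Proof.* The matrices $WD$ and $|W|D$ are $t$-twins, so they receive the same output $T$. Put $\Gamma=D^2T^{-1}$. Feasibility for $|W|D$ says that $|W|\Gamma^{1/2}$ is a contraction. Applying its transpose to $\mathbf 1$ gives $d^2\operatorname{tr}\Gamma\le m$. Therefore $\mathcal E(WD,T)=d\operatorname{tr}\Gamma\le m/d$. ∎

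### A.2 Properties of the Hard Matrices

**Lemma 3.** *Every matrix $W^{f,g}$ in (1) is a $t$-twin of $W_0$. Moreover, $\|W_\star\|_2^2\le st$.*

*Proof.* A closed walk of length $2r\le2t$ visits points $p^0,p^1,\dots,p^r=p^0$. Between $p^{i-1}$ and $p^i$ it visits a row $(a_i,\ell_i)$, so $p^i-p^{i-1}=\lambda_id_{a_i}$ for some $\lambda_i\in\mathbb F$. The characteristic is two and the first coordinate of $d_{a_i}$ is $1$. Hence the two edges at this row contribute
$$\chi\big(f(a_i)p_1^{i-1}+g(a_i)\big)\,\chi\big(f(a_i)p_1^{i}+g(a_i)\big)=\chi\big(f(a_i)\lambda_i\big).\tag{5}$$
Put $\mu_a=\sum_{i:a_i=a}\lambda_i$. The walk is closed, so $\sum_a\mu_ad_a=0$, and at most $t$ directions occur. By the Vandermonde determinant, any $t$ or fewer distinct vectors $d_a$ are linearly independent. Thus all $\mu_a$ vanish, and the walk has sign $\chi(\sum_af(a)\mu_a)=1$.

For the norm, (5) gives
$$(W_\star^\top W_\star v)(p)=\sum_{a\in\mathbb F}\sum_{\lambda\in\mathbb F}\chi(a^t\lambda)\,v(p+\lambda d_a).$$
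The sum $\sum_\lambda\chi(c\lambda)$ is $s$ if $c=0$ and is $0$ otherwise. Hence the vectors $v_\xi(p)=\chi(\xi\cdot p)$, for $\xi\in\mathbb F^t$, form an orthogonal eigenbasis. The eigenvalue of $v_\xi$ is
$$s\cdot\#\{a\in\mathbb F:\ a^t+\xi_ta^{t-1}+\dots+\xi_2a+\xi_1=0\}.\tag{6}$$
A monic polynomial of degree $t$ has at most $t$ roots. ∎

### A.3 Proof of Theorem 1

For a positive diagonal $T_0$, put $A=T_0^{-1/2}W^\top WT_0^{-1/2}$ and $\rho=\||A|\|_2$. Apply the Perron–Frobenius theorem to each irreducible block of the symmetric matrix $|A|$. It gives a positive vector $v$ with $|A|v\le\rho v$ entrywise. For $q=T_0^{-1/2}v$ we obtain
$$T_{\rm SLL}(W,q)_{ii}=(T_0)_{ii}\,\frac{(|A|v)_i}{v_i}\le\rho\,(T_0)_{ii}.\tag{7}$$

*Statement 1.* If $T_0$ is feasible, then $0\preceq A\preceq I$, so $\|2A-I\|_F\le\sqrt n$. Entrywise, $|A|\le\frac12(I+|2A-I|)$. The spectral norm is monotone on entrywise nonnegative matrices, so
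$$\rho\le\tfrac12\big(1+\|2A-I\|_F\big)\le\tfrac12(1+\sqrt n).$$
Now apply (7).

*Statement 2.* The support graph has no 4-cycle. A closed walk of length at most four therefore uses each edge an even number of times, and $W$ and $|W|$ are $2$-twins. By Lemma 1, the output $T$ is also feasible for $|W|$.

Each off-diagonal entry of $W^\top W$ has at most one nonzero summand. Hence
$$|W^\top W|=|W|^\top|W|\preceq T.$$
Taking $T_0=T$ gives $0\preceq|A|\preceq I$, so $\rho\le1$ in (7).

*Statement 3.* Take $W_\star$ with $t=2$ and $s=\sqrt n$. Form $W$ by appending the $s$ indicator rows of the lines $\{p:p_1=c\}$, for $c\in\mathbb F$. There are now $s(s+1)$ rows, and every column has $s+1$ nonzero entries. Two distinct points lie on exactly one line, so $W$ and $|W|$ are $2$-twins. Lemma 2 gives $\mathcal E(W,T)\le s$.

The new rows add $\sum_\lambda\chi(\lambda\xi_2)$ to the eigenvalue (6). If $\xi_2\ne0$, they add nothing, and the eigenvalue is at most $2s$. If $\xi_2=0$, they add $s$. In that case $a^2+\xi_1$ has exactly one root, because squaring is a bijection of $\mathbb F$, so the eigenvalue equals $2s$. Thus $\|W\|_2^2=2s$ and
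$$\mathcal E(W,\|W\|_2^2I)=\frac{s^2(s+1)}{2s}=\frac{n+\sqrt n}{2}.$$

This proves the lower bound on $\kappa_2(n)$. The upper bound follows from Statement 1, since $T\preceq KT_0$ implies $\mathcal E(W,T)\ge\mathcal E(W,T_0)/K$. ∎

### A.4 Proof of Theorem 2

Since $\|W_\star\|_F^2=ns$, Lemma 3 gives $\mathcal E(W_\star,\|W_\star\|_2^2I)\ge n/t$. Lemmas 2 and 3 bound the energy retained by a rule by $n/s=n^{1-1/t}$. Hence $\kappa_t(s^t)\ge s/t$.

For general $n\ge2^t$, choose a power of two with $n^{1/t}/2<s\le n^{1/t}$ and use that $\kappa_t$ is nondecreasing. For $n<2^t$, the claimed lower bound is below $1$ and holds trivially.

For the upper bound, let the parameter be a positive diagonal matrix $Q$, and set
$$B=WQ^{-1},\qquad\tau=\big(\operatorname{tr}(B^\top B)^t\big)^{1/t},\qquad T=\tau Q^2.$$
The trace is the squared Frobenius norm of the alternating product $B^\top BB^\top\cdots$ with $t$ factors, so this rule has order $t$. For $t=2^k$, that product takes $k$ multiplications. The output is feasible because $\|B\|_2^2\le\tau$.

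Given a feasible $T_0$, choose $Q=T_0^{1/2}$. Then $\|B\|_2\le1$, so $\tau\le n^{1/t}$ and $T\preceq n^{1/t}T_0$. ∎

### A.5 Markov's Inequality and Proof of Theorem 3

We use A. A. Markov's inequality: a real polynomial $\pi$ of degree at most $r$ with $|\pi|\le1$ on $[0,1]$ satisfies $|\pi'(0)|\le2r^2$.

Fix $\theta$. Let $P^{f,g}$ be the output on $W^{f,g}/\|W_\star\|_2$, and write $P^0=P^{0,0}$. By Lemmas 1 and 3,
$$P^{f,g}_{up}=\varepsilon^{f,g}(u,p)\,P^0_{up},$$
where $\varepsilon^{f,g}$ is the sign function of the twins $W_0,W^{f,g}$. Also $P^0_{up}=0$ unless $\operatorname{dist}(u,p)\le t$. On an edge, $\varepsilon^{f,g}(u,p)=W^{f,g}_{up}$. The output $P$ on $\overline W$ therefore satisfies
$$\langle P,W_\star\rangle=\sum_{\text{edges }(u,p)}P^0_{up}.\tag{8}$$

Now choose $f$ and $g$ at random. Independently for each $a$, set $(f(a),g(a))=(0,0)$ with probability $z$, and otherwise draw this pair uniformly from $\mathbb F^2$. Define
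$$\pi(z)=\tfrac1n\,\mathbb E\big[\mathbf 1^\top P^{f,g}\mathbf 1\big].$$
Every output is a contraction, so $|\pi|\le1$ on $[0,1]$.

Consider a row $u=(a,\ell)$ and a point $p$ at distance $2r-1\le t$. Fix a shortest walk between them, through points $p=p^0,\dots,p^{r-1}$ with $p^{r-1}\in\ell$. Define $\mu_b$, for $b\in\mathbb F$, from its $r-1$ moves as in Lemma 3. By (5),
$$\varepsilon^{f,g}(u,p)=\chi\Big(g(a)+f(a)\big(p^{r-1}_1+\mu_a\big)\Big)\prod_{b\ne a}\chi\big(f(b)\mu_b\big).$$
The factors are independent. The first has mean $z$. The factor for $b\ne a$ has mean $1$ if $\mu_b=0$, and mean $z$ otherwise. Hence $\mathbb E\,\varepsilon^{f,g}(u,p)=z^e$, where
$$e=1+\#\{b\ne a:\mu_b\ne0\}\le r\le\lceil t/2\rceil.$$
If $e=1$, then $p^{r-1}-p=\mu_ad_a$, so $p\in\ell$. Conversely, $p\in\ell$ gives $r=1$ and $e=1$. Thus $e=1$ exactly on the edges.

It follows that $\pi$ is a polynomial of degree at most $\lceil t/2\rceil$, and (8) gives $\pi'(0)=\langle P,W_\star\rangle/n$. By Markov's inequality,
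$$|\langle P,W_\star\rangle|\le2\lceil t/2\rceil^2n\le t^2n.$$
Finally,
$$\frac{|\langle P,\overline W\rangle|}{\|\overline W\|_F^2}=\frac{\|W_\star\|_2\,|\langle P,W_\star\rangle|}{ns}\le\frac{t^{5/2}}{\sqrt s}.\qquad∎$$

### A.6 Proof of Theorem 4

Let $G$ and $G_0$ be the outputs on $W_\star$ and $W_0$. By Lemma 1, $\|G\|_F=\|G_0\|_F$. Let $H_0$ be a matrix that the hypothesis provides for $W_0$.

Every diagonal $0/1$ matrix $D$ is the activation pattern at $x=0$ for some bias with nonzero entries. Therefore $\|H_0+G_0DW_0^\top\|_2\le1$ for all such $D$. Subtracting complementary patterns gives
$$\|G_0SW_0^\top\|_2\le2$$
for every diagonal sign matrix $S$. Since $W_0^\top\mathbf 1=s\mathbf 1$, this implies $s^2\|G_0S\mathbf 1\|^2\le4n$. Averaging over uniform signs yields $\|G\|_F^2\le4n/s^2$.

At regular points, $J(x)-J(y)=G(D_x-D_y)W_\star^\top$, where $D_x$ and $D_y$ are the activation patterns. As $\|D_x-D_y\|_2\le1$,
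$$\|J(x)-J(y)\|_F^2\le\|G\|_F^2\,\|W_\star\|_2^2\le4tn/s.$$

For CPL, put $z=\operatorname{sign}(W_\star^\top x)$ and $K=W_\star^\top W_\star$. Then
$$\|J(x)-J(-x)\|_F^2=\frac{4\,\|W_\star\operatorname{diag}(z)W_\star^\top\|_F^2}{\|W_\star\|_2^4}=\frac{4\sum_{i,j}z_iz_jK_{ij}^2}{\|W_\star\|_2^4}.$$
Two distinct points share at most one line. The matrix with entries $K_{ij}^2$ is therefore $(s^2-s)I+W_0^\top W_0$, which is at least $\frac{s^2}{2}I$. Together with $\|W_\star\|_2^2\le st$, this gives the lower bound $2n/t^2$. ∎

## B Additional Results

### B.1 Random Sparse Weights

A polynomial loss also occurs for weights with no algebraic structure.

**Theorem 5.** *Fix $t$ and $0<\alpha<1/(2t-1)$, and let $\Delta=n^\alpha$. Let $W$ be $n\times n$ with independent entries, equal to $+1$ and $-1$ with probability $\Delta/(2n)$ each and zero otherwise. For large $n$, the following holds with probability at least $0.9$. For every scaling rule of order $t$ and every $\theta$, at least $n/2$ indices satisfy $T_{ii}\ge c\,\Delta\,\|W\|_2^2$, where $c>0$ is an absolute constant.*

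*Proof.* By Chernoff's bound, with probability $1-o(1)$ every row and column has between $3\Delta/4$ and $2\Delta$ nonzero entries.

We use the following case of the bound of Bandeira & van Handel (2016). Independent uniform signs on a fixed $n\times n$ support, with at most $d$ entries in each row and column, give expected spectral norm $O(\sqrt d+\sqrt{\log n})$. Hence, conditionally on a support as above, $\|W\|_2^2\le c'\Delta$ with probability at least $0.95$, for an absolute constant $c'$.

Call an edge *short* if it lies on a cycle of length at most $2t$. The expected number of short edges is at most $\sum_{r=2}^t\Delta^{2r}=o(n\Delta)$. So with probability $1-o(1)$, at least $3n/4$ columns contain at most $\Delta/8$ short edges. Call these columns *good*.

Obtain $W'$ from $W$ by setting the entry of every non-short edge to $+1$. In a closed walk of length at most $2t$, the edges used an odd number of times decompose into cycles of length at most $2t$, so they are all short. Thus $W$ and $W'$ are $t$-twins, and $T$ is feasible for $W'$.

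Each good column of $W'$ has sum at least $3\Delta/4-2\Delta/8=\Delta/2$. Since $\|T^{-1/2}W'^\top\mathbf 1\|^2\le n$,
$$\sum_{i\text{ good}}\frac{\Delta^2}{4T_{ii}}\le n.$$
At most $n/4$ good columns can therefore have $T_{ii}<\Delta^2/16$. Take $c=1/(16c')$. ∎

### B.2 Sign-Sensitive Formulas and Matrix–Vector Products

The sign symmetry in Definition 1 can be traded for symmetry under permutations. The resulting model resembles the matrix languages studied by Geerts (2021).

A *plain formula* starts from $W$, the identity matrices and the all-ones vectors, all indexed by $R$ or $C$. It may use:

- transposition, matrix products and matrix–vector products;
- copying a vector into every row or every column of a matrix;
- arbitrary entrywise functions of vectors, or of matrices, with the same index sets, using the same function at each position;
- scalars computed arbitrarily from the available vectors, on which later functions may depend.

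Orders are assigned as in Definition 1, and a matrix obtained by copying a vector has order zero. Any number of power or Lanczos steps from the available vectors is therefore free.

**Theorem 6.** *Let $\widehat W=W_\star\otimes\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, which has $N=2s^t$ columns. If a plain formula of order $t$ always outputs the diagonal of a feasible $T$, then on this input*
$$\frac{\mathcal E(\widehat W,\|\widehat W\|_2^2I)}{\mathcal E(\widehat W,T)}\ge\frac{(N/2)^{1/t}}{t}.$$

*Proof.* Define $\widehat W_0$ from $W_0$ in the same way. Index the doubled coordinates by $(u,\alpha)$ with $\alpha=\pm1$. We claim that the runs on $\widehat W$ and $\widehat W_0$ keep two invariants.

1. All scalars and vectors agree in the two runs, and vector entries do not depend on $\alpha$.
2. Every matrix has entry $A_{uv}+\alpha\beta M_{uv}$ at position $((u,\alpha),(v,\beta))$. The part $A$ agrees in the two runs, and the parts $M,M'$ satisfy (4).

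The inputs have this form. So do copied vectors, and so does the identity, whose entries are $\delta_{uv}(1+\alpha\beta)/2$. Transposition and the operations on vectors and scalars preserve the invariants.

A matrix–vector product returns $2Az$, where $z$ is the vector with the label $\alpha$ dropped. The product of matrices with parts $(A_1,M_1)$ and $(A_2,M_2)$ has parts $(2A_1A_2,\,2M_1M_2)$, and the argument of Lemma 1 applies to $M_1M_2$.

For an entrywise function $\phi$, let $\mathbf a$ and $\mathbf m$ collect the two parts of its arguments at $(u,v)$. Then
$$\phi(\mathbf a+\alpha\beta\,\mathbf m)=\frac{\phi(\mathbf a+\mathbf m)+\phi(\mathbf a-\mathbf m)}2+\alpha\beta\,\frac{\phi(\mathbf a+\mathbf m)-\phi(\mathbf a-\mathbf m)}2.$$
The first fraction is even in $\mathbf m$ and the second is odd, so the invariants are preserved. This proves the claim.

Both runs thus output the same $T$. Let $y_{(u,\alpha)}=\alpha$. Every entry of $\widehat W_0^\top y$ has magnitude $2s$, so feasibility for $\widehat W_0$ gives $4s^2\operatorname{tr}T^{-1}\le N$. Hence
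$$\mathcal E(\widehat W,T)=2s\operatorname{tr}T^{-1}\le N/(2s).$$
On the other hand, $\|\widehat W\|_2^2\le4st$ gives $\mathcal E(\widehat W,\|\widehat W\|_2^2I)\ge N/(2t)$. The ratio is at least $s/t$. ∎
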